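\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[The covering length of random words]{On the covering length of random words in a non-semisimple compact Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

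\begin{abstract}
Let $G$ be a compact Lie group, possibly disconnected, whose Lie algebra has nonzero centre. Take $k\ge2$ independent Haar random elements in prescribed components that generate $\pi_0(G)$. Let $\ell(r)$ be the least length for which the words in these elements and their inverses form an $r$-net. We find the asymptotic behaviour of $\ell(r)$ as $r\to0$ in the range $k=O(\log(1/r))$. Its order is $kr^{-1/\alpha}$ in probability, where $\alpha$ is given explicitly by $k$ and the action of $\pi_0(G)$ on the centre of the Lie algebra. For fixed $k$ we prove a limit law, an integral test for the almost sure fluctuations, and a limit profile for the lazy random walk smoothed by the heat kernel. For $k\to\infty$ we identify the leading constant as the value of an entropy problem, and show that no choice of generators does asymptotically better than a random one. Groups with semisimple Lie algebra, such as $SU_2$, are not covered.
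\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be a compact Lie group of dimension $n$, and let $d$ be the distance of a left-invariant Riemannian metric, different components being infinitely far apart. Write $G^0$ for the identity component, and
\[
W=G/G^0,\qquad S=[G^0,G^0],\qquad T=G^0/S=\ft/L .
\]
Thus $W$ is finite, $S$ is semisimple, and $T$ is a torus with Lie algebra $\ft$ and period lattice $L$. \emph{We assume throughout that $\dim T\ge1$.} Let $k\ge2$, let $w_1,\dots,w_k$ generate $W$ (repetitions and the identity are allowed), and let $g_i$ be independent and Haar distributed on the component $w_i$. This is a Haar sample conditioned on its components. A sample whose components do not generate $W$ gives no net. We denote by $\ell(r)$ the least $\ell$ such that every point of $G$ is within distance $r$ of a word of length at most $\ell$ in the $g_i^{\pm1}$.

Narayanan \cite{Na}, adapting a proof of the Alon--Roichman theorem \cite{AR}, showed that $k$ and $\ell$ of order $\log(1/r)$ suffice, and obtained lower bounds on the torus by counting words. We determine the exact trade-off between $k$, $\ell$ and $r$, for every $G$ as above and $2\le k=O(\log(1/r))$. The group $W$ acts on $\ft$ by conjugation. If $m_\chi$ is the multiplicity of the irreducible character $\chi$ in $\ft\otimes\mathbb C$, put
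\begin{equation}\label{eq:alpha}
\alpha=\min_{m_\chi>0}\frac{(k-1)\chi(1)+\delta_\chi}{m_\chi},
\end{equation}
where $\delta_\chi$ is $1$ for the trivial character and $0$ otherwise. For connected $G$ this is $k/\dim T$. The components can change it greatly: it is $k/(N-1)$ for a maximal torus of $SU_N$, and $(k-1)(N-1)$ for the normalizer of that torus.

Three of our results concern fixed $k$. Theorem~\ref{thm:limit} states that $r^{1/\alpha}\ell(r)$ converges in law to a power of the covering radius of a random $W$-invariant lattice. Theorem~\ref{thm:heat} identifies, for $\ell$ of order $t^{-1/\alpha}$, the limiting $\LL^2$ distance from uniform of the $\ell$-step lazy walk smoothed by the heat kernel $H_t$. Theorem~\ref{thm:test} gives the tail of the limit law and an integral test for the almost sure size of $\ell(r)$.

Our main result, Theorem~\ref{thm:main}, treats $k\to\infty$, however slowly, with $k=O(\log(1/r))$. It gives $\ell(r)$ in probability up to a factor $1+o(1)$, in terms of an entropy problem on the group algebra of $W$. The matching lower bound holds for every choice of generators. For connected $G$ and $1\ll k\ll\log(1/r)$, the result reads
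\[
\ell(r)=(1+o(1))\,\frac{k}{2e}\,r^{-\dim T/k}.
\]
For disconnected groups the constant can change inside this range. On $U_1\times O_2$ it doubles as $k$ passes through the scale $\sqrt{\log(1/r)}$.

We first replace words by cycles in the Cayley graph of $W$, whose module structure is given by a theorem of Gasch\"utz \cite{Ga}. For fixed $k$ we then follow the method of Marklof and Str\"ombergsson \cite{MS} for circulant graphs, which was extended to finite abelian and nilpotent groups in \cite{SZ,EP}. When $G$ is a torus, our results for fixed $k$ are essentially contained in that method and in the Khintchine--Groshev theorem (see \cite{KM2}). In general the lattices have symmetries, and only some of their isotypic parts survive in the limit.

For growing $k$ the closest work is that of Hermon and Olesker-Taylor \cite{HO} on finite abelian groups. They find the distance to a \emph{typical} point, where the constant $1/(2e)$ already appears, and the diameter when $k\gtrsim\log|G|$. (For mixing on general finite groups, see \cite{Zh}.) To reach \emph{every} point with slowly growing $k$, one cannot set generators aside to fill the holes, since dropping one generator multiplies $r^{-1/\alpha}$ by about $r^{-c/k^2}$. We show instead that the holes have measure at most $e^{-bk}$ for every fixed $b$. This is done by a high moment, organized by linear relations as in Rogers \cite{Ro1}, but over the group algebra. We also borrow the submodularity argument of Aka, Breuillard, Rosenzweig and de Saxc\'e \cite{ABRS}, and Rogers' way of closing small holes \cite{Ro2} (see also \cite{ORW}).

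We do not determine $\ell(r)$ when $\dim T=0$. There it is at most polylogarithmic in $1/r$ \cite{Ki,Do,Va}, and in connected simple groups dense algebraic generators have a spectral gap \cite{BG,BdS}. The spectral gap question for random elements of $SU_2$, discussed in \cite{Na} and recently in \cite{PS}, is not addressed here.

\section{Analysis of words through the component group}

Constants $c,C>0$ may change from line to line. They may depend on $(G,d)$, and, when $k$ is fixed, on $k$ and the $w_i$.

For an irreducible $\Q[W]$-module $\tau$, let $e_\tau$ be its central idempotent and $n_\tau=\dim e_\tau\Q[W]$. For a set $I$ of such modules put $e_I=\sum_{\tau\in I}e_\tau$, and recall that $|W|e_I\in\Z[W]$. Let $\cT$ be the set of those $\tau$ which occur in $L_\Q=L\otimes\Q$. For $\tau\in\cT$ put
\[
p_\tau=(k-1)\dim\tau+\delta_\tau,\qquad q_\tau=\dim_\Q\Hom_W(\tau,L_\Q),\qquad s_\tau=r^{-q_\tau/p_\tau}.
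\]
The complex constituents $\chi$ of $\tau$ are Galois conjugate, so $p_\tau/q_\tau$ is the ratio in \eqref{eq:alpha}. Hence
\[
s:=\max_{\tau\in\cT}s_\tau=r^{-1/\alpha}.
\]

A word traces a path from the identity in the Cayley graph of $W$, whose edges $(w,ww_i)$ are indexed by the pairs $(w,i)$. Counting edges with signs gives an element of $\Z[W]^k$. The words whose value lies in $G^0$ give the module of cycles
\[
M=\Big\{(f_1,\dots,f_k)\in\Z[W]^k:\ \sum_if_i(w_i-1)=0\Big\}.
\]
Since $M$ is the abelianized fundamental group of the graph, evaluation of words defines a $W$-equivariant homomorphism $\theta:M\to T$. The exact sequence $0\to M\to\Z[W]^k\to\Z[W]\to\Z\to0$ gives Gasch\"utz's formula
\begin{equation}\label{eq:gas}
M_\Q\cong\Q\oplus\Q[W]^{k-1}.
\end{equation}
Thus $p_\tau=\dim\Hom_W(\tau,M_\Q)$, and $\dim e_\tau M_\Q/\dim e_\tau\ft=p_\tau/q_\tau$.

\begin{lemma}\label{lem:law}
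Let $\cU=\Hom_W(M_\R,\ft)$. There is an element $\theta_0\in\Hom_W(M,T)$ of finite order such that $\theta$ has the law of $\theta_0+A \bmod L$, where $A$ is uniform on a fundamental parallelepiped of the lattice $\Hom_W(M,L)$ in $\cU$.
\end{lemma}
\begin{proof}
If each $g_i$ is multiplied on the left by an element of $G^0$ with image $t_i\in T$, then $\theta(f_1,\dots,f_k)$ changes by $\sum f_it_i$. By Maschke's theorem every $A\in\cU$ extends equivariantly to $\R[W]^k$, so these changes fill out the identity component $\cU/\Hom_W(M,L)$ of $\Hom_W(M,T)$. Hence $\theta$ is uniform on one component. Every component of a compact abelian Lie group contains an element of finite order.
\end{proof}Give $\ft$ the quotient norm of $d$, with closed unit ball $B$. Let $P$ be the unit ball of the $\ell^1$ norm on $M_\R\subset\R[W]^k$. Let $\bar\ell(r)$ be the least $\ell$ with $\theta(M\cap\ell P)+rB=T$. Let $\ell_S(r)$ be the least $\ell$ such that the words of length at most $\ell$ with value in $S$ form an $r$-net of $S$.

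\begin{lemma}\label{lem:red}
For $0<r<1$, we have $\bar\ell(r)\le\ell(r)\le\bar\ell(r-r^2)+3|W|+\ell_S(r^2)$.
\end{lemma}
\begin{proof}
The cycle of a word has norm at most its length, which gives the first inequality. Conversely, a cycle $v$ comes from a word of length at most $\|v\|_1+2|W|$: add each edge of a spanning tree in both directions, and take an Euler circuit. Given $x\in G$, choose a word $u_0$ of length at most $|W|$ in the component of $x$. Next choose a word $u_1\in G^0$ whose image in $T$ is within $r-r^2$ of that of $u_0^{-1}x$. Then $u_1^{-1}u_0^{-1}x$ is within $r-r^2$ of $S$, hence within $r$ of a word $u_2$ of length at most $\ell_S(r^2)$. So $d(u_0u_1u_2,x)\le r$.
\end{proof}

\begin{lemma}\label{lem:S}
For fixed $k$, almost surely $\ell_S(r)=O(\log^C(1/r))$. If $k\to\infty$ and $r\to0$, then $\ell_S(r^2)/(ks)\to0$ in probability.
\end{lemma}
\begin{proof}
We may suppose that $S\ne1$ and use a bi-invariant metric. We recall the Solovay--Kitaev step \cite{Ki}. Let $\Sigma$ be a symmetric $\epsilon$-net of $S$. A vector $X$ of norm at most $\epsilon$ in the Lie algebra of $S$ is a sum of boundedly many brackets $[Y_i,Y_i']$ of vectors of norm $O(\sqrt\epsilon)$. Approximate $\exp Y_i$ and $\exp Y_i'$ by points of $\Sigma$. The product of the resulting commutators is $\exp(X+O(\epsilon^{3/2}))$. So for $\epsilon\le\epsilon_0$ a bounded power of $\Sigma$ is an $\epsilon^{4/3}$-net. By iteration, one obtains an $r$-net from words in $\Sigma$ of length at most
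\begin{equation}\label{eq:SK}
C\big(1+\log(1/r)/\log(1/\epsilon)\big)^C .
\end{equation}

Let $k$ be fixed. The closed subgroups of $G$ fall into countably many conjugacy classes \cite{Pa}. If $G'$ is closed and $\dim G'<n$, the $k$-tuples lying in a conjugate of $G'$ form the image of the manifold $G\times_{G'}(G')^k$, whose dimension is $n+(k-1)\dim G'<kn$. So almost surely the words in $G^0$ are dense in $G^0$. Products of their commutators are then dense in $S$, and \eqref{eq:SK} applies to a finite $\epsilon_0$-net.

Now let $k\to\infty$. At most $|W|$ of the $w_i$ generate $W$. Multiplying the other $g_i$ by bounded words in the corresponding generators, we get $k-|W|$ independent Haar elements of $G^0$. Write them as $z_iy_i$, with $z_i$ central in $G^0$ and $y_i$ Haar distributed on $S$. Take $j=\lfloor(\log k)^{1/4}\rfloor$ disjoint blocks of $m=\lfloor k/\sqrt{\log k}\rfloor$ indices. Let $\nu_a$ be the law of the product of the $y_i$ in the $a$th block in a uniformly random order, and put $\nu=\nu_1*\dots*\nu_j$.

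Let $\pi$ be a nontrivial irreducible representation of $S$, of dimension $d_\pi\ge2$. By Schur's lemma, $\E\,\pi(\nu_a)\pi(\nu_a)^*$ is a scalar $c_\pi$. If $u,u'$ are two different orderings of a block, some two letters occur in $uu'^{-1}$ in the order $y,y',y^{-1},y'^{-1}$. Integrating over these two letters by Schur orthogonality gives $|\E\operatorname{tr}\pi(uu'^{-1})|\le1/d_\pi$. Hence $c_\pi\le1/m!+d_\pi^{-2}$. If $\varphi$ is the uniform probability density on the ball of radius $e^{-k}$, Plancherel's formula gives
\[
\E\|\nu*\varphi-1\|_2^2=\sum_{\pi\ne1}d_\pi c_\pi^{\,j}\|\pi(\varphi)\|_{HS}^2\le Ce^{nk}(2/m!)^j+\sum_{\pi\ne1}d_\pi^{2-j}\longrightarrow0 .
\]
(The last series converges for large $j$ by the Weyl dimension formula.) So with probability tending to $1$, the $e^{-k}$-neighbourhood of the support of $\nu$ has measure greater than $1/2$. The quotients $uu'^{-1}$ of points of the support then form a $2e^{-k}$-net. The $z_i$ cancel in these quotients, so they are words of length $O(jm)=o(k)$ in the $g_i$. Finally $\log s\ge c\log(1/r)/k$, so the factor \eqref{eq:SK} is $O(s)$.
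\end{proof}

\section{Equidistribution and the word length for a fixed number of generators}\label{sec:fixed}

In this section $k$ and the $w_i$ are fixed. We use two known theorems. The first is the transference theorem of the geometry of numbers (see \cite{Ba}).

\begin{theorem}\label{thm:transfer}
If $\Delta\subset\R^N$ is a lattice, $D$ is a symmetric convex body and $\Delta+D\ne\R^N$, then the dual lattice $\Delta^*$ contains a nonzero $z$ with $\sup_D|z|\le C_N$.
\end{theorem}

The second is the equidistribution of expanding horospheres, a consequence of mixing; see \cite[Proposition 2.2.1]{KM1} and \cite[Theorem 1.4]{Sh}.

\begin{theorem}\label{thm:horo}
Let $\cH$ be a connected semisimple linear Lie group and $\Gamma$ a lattice in it. Let $(a_\rho)_{\rho>0}$ be an $\R$-diagonalizable one-parameter subgroup with nontrivial projection to every simple factor. Suppose that $h$ has an absolutely continuous law on the group $\{h: a_\rho^{-1}ha_\rho\to1\text{ as }\rho\to\infty\}$. Then, as $\rho\to\infty$, the law of $a_\rho h\Gamma$ converges weakly to the invariant probability measure on $\cH/\Gamma$.
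\end{theorem}

Put $V=M_\R\oplus\ft$, $D(\ell,r)=\ell P\times rB$ and
\[
\Lambda=\{(v,x)\in M\times\ft:\ \theta(v)=x\bmod L\}.
\]
This is a $W$-invariant lattice in $V$. By Lemma~\ref{lem:law} we may write $\Lambda=h_A\Lambda_0$, where $h_A(v,x)=(v,x+Av)$ and $\Lambda_0$ is a fixed $W$-invariant lattice contained in $M_\Q\oplus L_\Q$. We have
\begin{equation}\label{eq:cover}
\Lambda+D(\ell,r)=V\ \Longrightarrow\ \bar\ell(r)\le\ell\ \Longrightarrow\ \Lambda+D(\ell+C,r)=V .
\end{equation}
For the first implication, consider the points $(0,x)$. For the second, begin by subtracting a lattice vector that makes the first coordinate bounded.

\begin{lemma}\label{lem:type}
Let $\tau\in\cT$, $\ell\ge C$ and $r\le1$. The probability that $(\Lambda\cap e_\tau V)+D(\ell,r)$ fails to contain $e_\tau V$ is at most $C\ell^{-p_\tau}r^{-q_\tau}$.
\end{lemma}
\begin{proof}
On this event, Theorem~\ref{thm:transfer} gives a nonzero vector $z=(y,\xi)$ in the dual of $\Lambda\cap e_\tau V$ with $|y|\le C/\ell$ and $|\xi|\le C/r$. Fix an idempotent $\varepsilon\in\Q[W]$ with $\Q[W]\varepsilon\cong\tau$. Rational representations are self-dual, and $e_\tau$ lies in the two-sided ideal generated by $\varepsilon$. So $\varepsilon wz\ne0$ for some $w\in W$. Replacing $z$ by a fixed integer multiple of $\varepsilon wz$, we may assume that $z\in\varepsilon M_\R^*\oplus\varepsilon\ft^*$. These two summands have dimensions $p_\tau$ and $q_\tau$.

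The vector $(y+A^*\xi,\xi)$ lies in the dual of $\Lambda_0\cap e_\tau V$, hence in a product $\Upsilon\times\Xi$ of fixed rational lattices in the two summands. Enlarge $\Upsilon$ so that it contains $A_1^*\Xi$ for all $A_1\in\Hom_W(M,L)$. Since $\ell\ge C$ we have $\xi\ne0$, and there are at most $Cr^{-q_\tau}$ choices of $\xi$. For each of them the map $x\mapsto x\xi$ is injective on the irreducible module $\Q[W]\varepsilon$. By Maschke's theorem it follows that
\begin{equation}\label{eq:onto}
A\mapsto A^*\xi\quad\text{maps $\cU$ onto $\varepsilon M_\R^*$.}
\end{equation}
So $A^*\xi$ is uniform modulo $\Upsilon$, and lies within $C/\ell$ of $\Upsilon$ with probability at most $C\ell^{-p_\tau}$. A union bound completes the proof.
\end{proof}

Call $\tau\in\cT$ \emph{critical} if $p_\tau/q_\tau=\alpha$. Let $e_c$ be the sum of the critical $e_\tau$, and put
\[
V_c=e_cV,\qquad V'=(1-e_c)V,\qquad \beta=\min\{p_\tau:\tau\text{ is critical}\}.
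\]
For $\tau\notin\cT$, the lattice $\Lambda\cap e_\tau V$ is fixed and lies in $M_\R$. Summing Lemma~\ref{lem:type} over $\tau$, we find for some $c>0$, all small $r$ and all $\lambda\ge1$ that
\begin{gather}
\p\big[V'\not\subset(\Lambda\cap V')+r^cD(s,r)\big]\le Cr^c,\label{eq:noncrit}\\
\p\big[\bar\ell(r)>\lambda s\big]\le C\lambda^{-\beta}+Cr^c.\label{eq:uptail}
\end{gather}

Let $\cH$ be the group of $W$-equivariant automorphisms of $V_c$ with reduced norm $1$ on each real isotypic component. It is a product of groups $SL_N$ over the reals, the complex numbers or the quaternions. Each $N$ is at least $2$, since each constituent occurs both in $M_\R$ and in $\ft$. The group $\cH$ is defined over $\Q$, so the stabilizer of the rational lattice $\Delta_0=e_c\Lambda_0$ is a lattice in $\cH$ \cite{BHC}. Let $\Delta$ be a random lattice drawn from the invariant probability measure on the orbit $\cH\Delta_0$.

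Define $a_\rho(v,x)=(v/\rho,\rho^\alpha x)$. By criticality, its restriction to $V_c$ lies in $\cH$. It is nontrivial in every simple factor, and its expanding horospherical subgroup consists of the restrictions of the $h_A$, with $a_\rho h_Aa_\rho^{-1}=h_{\rho^{1+\alpha}A}$. By Theorem~\ref{thm:horo}, for any absolutely continuous law of $A$,
\begin{equation}\label{eq:equi}
a_\rho e_c\Lambda=a_\rho h_A\Delta_0\longrightarrow\Delta\quad\text{in law as }\rho\to\infty .
\end{equation}
Finally, put
\[
\zeta=\big(\min\{x>0:\ \Delta+x\,e_cD(1,1)=V_c\}\big)^{1+1/\alpha}\in(0,\infty).
\]

\begin{theorem}\label{thm:limit}
Let $\dim T\ge1$, and fix $k\ge2$ and generators $w_1,\dots,w_k$ of $W$. Then $r^{1/\alpha}\ell(r)$ converges in law to $\zeta$ as $r\to0$.
\end{theorem}
\begin{proof}
Let $F(\ell,r)$ be the probability that $e_c\Lambda+e_cD(\ell,r)=V_c$. For $\rho=(\ell/r)^{1/(1+\alpha)}$ we have
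\[
a_\rho D(\ell,r)=(\ell r^{1/\alpha})^{\alpha/(1+\alpha)}D(1,1).
\]
The covering radius is a continuous function of the lattice. So by \eqref{eq:equi}, $F(\ell,r)\to\p[\zeta\le\lambda]$ whenever $r\to0$ and $\ell r^{1/\alpha}$ tends to a continuity point $\lambda>0$ of the law of $\zeta$. By \eqref{eq:cover} and \eqref{eq:noncrit}, with $\eta=r^{c/2}$,
\[
F\big((1-\eta)\ell,(1-\eta)r\big)-o(1)\le\p[\bar\ell(r)\le\ell]\le F(\ell+C,r).
\]
This proves the statement for $\bar\ell$. Lemmas~\ref{lem:red} and~\ref{lem:S} transfer it to $\ell$.
\end{proof}

The same lattice governs the random walk. Let $\mu=\frac12\delta_1+\frac1{4k}\sum_i(\delta_{g_i}+\delta_{g_i^{-1}})$. Let $H_t$ be the heat kernel of the Laplacian, based at the identity, as a density for the Haar probability measure of $G$. Give $M_\R^*$ the norm dual to the Euclidean norm inherited from $\R[W]^k$, give $\ft^*$ its dual norm, and regard $V_c^*$ as the annihilator of $V'$.

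\begin{theorem}\label{thm:heat}
Under the assumptions of Theorem~\ref{thm:limit}, if $t\to0$ and $\ell t^{1/\alpha}\to\lambda\in(0,\infty)$, then
\[
\|\mu^{*\ell}*H_t-1\|_{\LL^2(G)}^2\longrightarrow\sum_{(y,\xi)\in\Delta^*\setminus0}\exp\Big(-\frac{2\pi^2\lambda}{k|W|}|y|^2-8\pi^2|\xi|^2\Big)\quad\text{in law.}
\]
\end{theorem}
\begin{proof}
We first discard the part of $H_t$ orthogonal to $\LL^2(G/S)$. By Weyl's law, $\|H_t\|_2\le t^{-C}$, and the eigenvalues above $t^{-2}$ contribute $o(1)$. Let $f\perp\LL^2(G/S)$ be a unit vector in the span of the remaining eigenfunctions. Its left translates by $S$ average to $0$, so some $x\in S$ moves it by at least $1$. Since $\|\nabla f\|_2\le1/t$, some word of length at most $\ell_S(ct)$ moves it by at least $1/2$. Hence convolution by $\mu$, a nonnegative operator, has norm at most $1-c/\ell_S(ct)^2$ on the invariant subspace spanned by such $f$. By Lemma~\ref{lem:S}, this part tends to $0$ almost surely.

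Fourier expansion on $T$ shows that the projection of $\mu^{*\ell}*H_t$ to $\LL^2(G/S)$ has squared norm
\begin{equation}\label{eq:theta}
\sum_{\xi\in L^*}e^{-8\pi^2t|\xi|^2}\phi_\ell(\xi\circ\theta),\qquad\phi_\ell(y)=|W|\,(Q_y^{2\ell})_{1,1}.
\end{equation}
Here $y\in M_\R^*$ is identified with a real cycle by the Euclidean inner product. The matrix $Q_y$ is the transition matrix of the lazy walk on $W$, with each edge weighted by $e^{2\pi iy(\mathrm{edge})}$ (compare \cite{KSS}). The function $\phi_\ell$ is even and $M^*$-periodic.

We have $0\le Q_y\le1$, and $1$ is an eigenvalue exactly when $y\in M^*$. At $y=0$ it is simple, with constant eigenvector. Because $y$ is a cycle, the first order term of $Q_y$ annihilates the constants. So the top eigenvalue near $0$ is $1-\pi^2|y|^2/(k|W|)+O(|y|^3)$. Therefore
\[
0\le\phi_\ell(y)\le|W|e^{-c\ell\dist(y,M^*)^2},\qquad\phi_\ell(y/\sqrt\ell)\to e^{-2\pi^2|y|^2/(k|W|)},
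\]
the convergence being locally uniform.

Index \eqref{eq:theta} by the vectors $(y,\xi)\in\Lambda^*$ with $y$ in the Voronoi cell of $M^*$. Put $r=\sqrt t$, and rescale these vectors to $(sy,r\xi)\in(a_s\Lambda)^*$. By \eqref{eq:noncrit}, the least length of a vector of $(a_s\Lambda)^*$ outside $V_c^*$ tends to infinity in probability. The vectors in $V_c^*$ form $(a_se_c\Lambda)^*$, which converges in law to $\Delta^*$. In particular the reciprocal of the minimal distance of $(a_s\Lambda)^*$ is tight. The Gaussian bound on $\phi_\ell$ then makes the contribution of long vectors uniformly small in probability, and we may pass to the limit in \eqref{eq:theta}. The zero vector contributes $1+o(1)$, which cancels the constant function.
\end{proof}

The limit is positive and finite for every $\lambda$, so there is no $\LL^2$ cutoff for fixed $k$.

\section{An upper bound on the word length for a growing number of generators}\label{sec:grow}

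Now let $k\to\infty$ and $r\to0$, with $k/\log(1/r)\to\gamma\in[0,\infty)$. The generators $w_i$ may vary arbitrarily with $k$. We write $\Ent$ for Shannon entropy, and define a quantity $K$ as follows.

If $\gamma>0$, then $s$ is bounded. We let $K=\kappa_\gamma$ be the infimum of $\E\|Z\|_1$ over finitely supported random $Z\in\Z[W]$ such that
\begin{equation}\label{eq:disc}
\Ent(e_IZ)\ge\frac{\dim e_I\ft}{\gamma}=\lim\sum_{\tau\in I}n_\tau\log s_\tau\qquad(\emptyset\ne I\subset\cT).
\end{equation}

If $\gamma=0$, then $s\to\infty$. We assume that each $s_\tau/s$ has a limit $\sigma_\tau$, as holds along subsequences, and put $\cT_+=\{\tau:\sigma_\tau>0\}$. We let $K=\kappa_0s$, where $\kappa_0$ is the infimum of $\E\|Y\|_1$ over random $Y\in\R[W]$ with a bounded, compactly supported density such that
\begin{equation}\label{eq:cont}
\ent(e_IY)\ge\sum_{\tau\in I}n_\tau\log\sigma_\tau\qquad(\emptyset\ne I\subset\cT_+).
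\end{equation}
Here $\ent$ is differential entropy, for the Lebesgue measure giving $e_I\Z[W]$ covolume $1$. Both infima are finite. They are positive because a small mean norm forces a small entropy. So $K\asymp s$ in both cases. From now on constants may depend on $\gamma$ and the $\sigma_\tau$, but not on $k$.

Let $\mathbb A=e_\cT\Q[W]$. For an $\mathbb A$-module $N$ put
\[
\omega(N)=\sum_{\tau\in\cT}\dim(e_\tau N)\log s_\tau\le\dim N\cdot\log s .
\]
For a left ideal $J\subset\mathbb A$ and $z\in\Q[W]$, write $Jz$ for the map $x\mapsto xz$ on $J$. The linear map $z\mapsto Jz$ has rank $\dim J$.

\begin{lemma}\label{lem:Z}
Fix $0<\eta<1/2$. For large $k$ there is a random $Z\in\Z[W]$, with law invariant under $Z\mapsto\pm wZ$ for all $w\in W$, such that:
\begin{enumerate}
\item[(a)] $\|Z\|_1\le C_\eta s$ and $\E\|Z\|_1\le(1+C\eta)K$;
\item[(b)] $Z=Z'+X$ with $Z'$ and $X$ independent, where the coordinates of $X$ are i.i.d.\ integers whose Fourier transform $\phi$ is nonnegative and satisfies $\int_{\R/\Z}\phi^m\le C_\eta/(s\sqrt m)$ for all $m\ge1$;
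\item[(c)] $\Ent(JZ)\ge\omega(J)+2\eta\dim J$ for every left ideal $J\subset\mathbb A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first arrange (c) for the two-sided ideals $e_I\Q[W]$, for which $\Ent(JZ)=\Ent(e_IZ)$.

Let $\gamma>0$. Fix a finitely supported law whose entropies exceed the right side of \eqref{eq:disc} by $3|W|$. Mix it, with weight $\eta$, into a law that satisfies \eqref{eq:disc} and is within $\eta$ of the infimum. By concavity of entropy this gives a suitable $Z'$. Take $\phi(t)=1-\eta+\eta\cos2\pi t$.

Let $\gamma=0$. Take $Y$ satisfying \eqref{eq:cont} and within $\eta$ of the infimum, and let $Z'$ be the integer point nearest to $e^{3\eta}sY$. Spread the law of $e_IZ'$ over the cells of $e_I\Z[W]$ and rescale it. The resulting densities are uniformly bounded and have uniformly bounded support. They converge in $\LL^1$ to the density of $e_IY$, by Riemann sums when the density of $Y$ is continuous and by approximation in general. So for all nonempty $I\subset\cT$,
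\[
\Ent(e_IZ')=\sum_{\tau\in I}n_\tau(\log s+3\eta)+\ent(e_IY)+o(1).
\]
This suffices: by \eqref{eq:cont} if $I\subset\cT_+$, and otherwise because $\ent(e_IY)$ is finite while some $s_\tau/s\to0$. Let each coordinate of $X$ be the difference of two independent uniform elements of $\{1,\dots,\lceil\eta s\rceil\}$. Then $0\le\phi(t)\le(1+c\eta^2s^2t^2)^{-1}$ for $|t|\le1/2$, which gives (b).

In both cases, multiply $Z'$ by an independent uniform $\pm w$ and then add $X$. Neither step decreases $\Ent(e_I\,\cdot)$, and (a) holds.

Now consider $F(J)=\Ent(JZ)-\omega(J)-2\eta\dim J$ on all left ideals of $\mathbb A$. It takes finitely many values, and satisfies $F(J+J')+F(J\cap J')\le F(J)+F(J')$. So its minimizers are closed under sums, and there is a largest one, $J_0$. Since $wZ$ has the law of $Z$, we have $F(Jw)=F(J)$. Hence $J_0w=J_0$ for all $w$. Thus $J_0$ is two-sided, and $\min F=F(J_0)\ge0$.
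\end{proof}

Renumber so that $w_1,\dots,w_{k_0}$ generate $W$, where $k_0=|W|$. Let $M_0\subset M$ consist of the cycles using only these generators. By \eqref{eq:gas} we can choose a $W$-invariant $b_0\in M_0$ and $b_1,\dots,b_{k_0-1}\in M_0$, all of bounded norm, which realize the decomposition $\Q\oplus\Q[W]^{k_0-1}$ of $M_0\otimes\Q$. For $k_0\le i\le k-1$, let $b_i$ be the edge $(1,w_{i+1})$ with label $i+1$, plus a bounded return path $b_i'$ in the first $k_0$ generators. Then
\begin{equation}\label{eq:basis}
M_\Q=\Q b_0\oplus\Q[W]b_1\oplus\dots\oplus\Q[W]b_{k-1},
\end{equation}
and all summands but the first are free.

\begin{lemma}\label{lem:holes}
Fix $0<\eta<1/2$ and $b>0$. Let $\ell=(1+C\eta)kK$, with a suitable $C$ independent of $\eta$ and $b$. For large $k$ and every $x\in T$,
\[
\p\big[x\notin\theta(M\cap\ell P)+rB\big]\le C_{\eta,b}\,e^{-bk}.
\]
\end{lemma}
\begin{proof}
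\emph{A random cycle.} Let $z_1,\dots,z_{k-1}$ be independent copies of $Z$. Let $z_0=j\sum_ww$, with $j$ independent and uniform on $\{1,\dots,\lceil s\rceil\}$. Put $z=(z_0,\dots,z_{k-1})$ and $v(z)=\sum z_ib_i$. Then
\[
\|v(z)\|_1\le C_\eta s+\sum_{i\ge k_0}\|z_i\|_1+\Big\|\sum_{i\ge k_0}z_ib_i'\Big\|_1 .
\]
The last sum has independent centred terms in a space of bounded dimension, so its expected norm is $O_\eta(s\sqrt k)$. By (a), the right side is at most $\ell$ with probability $1-o(1)$.

For a fixed left ideal $J\ne0$, put $P_J(y)=\p[JZ=Jy]$. By (b), the atoms of each coordinate of $X$ are $O_\eta(1/s)$, so $P_J=O_\eta(s^{-\dim J})$. By (a), $JZ$ takes $O_{\eta,J}(s^{\dim J})$ values. Thus $-\log P_J(Z)-\dim J\log s$ is bounded below and has an exponential upper tail, so its variance is bounded. By (c) and Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:typ}
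\prod_{i=1}^{k-1}P_J(z_i)\le\exp\big(-(k-1)(\omega(J)+\eta\dim J)\big).
\end{equation}
Let $\cG$ be the event that the above bound on $\|v(z)\|_1$ is at most $\ell$, and that \eqref{eq:typ} holds for all $J$ in a finite list, to be chosen independently of $k$. It does not involve $z_0$, and $\p[\cG]\ge1/2$ for large $k$.

Let $\varphi$ be the uniform probability density on $rB\subset T$, and put
\[
\Phi=\E_z\big[1_\cG(z)\big(\varphi(\theta(v(z))-x)-1\big)\big].
\]
If $x$ is not covered then $|\Phi|\ge1/2$. So it is enough to find an even $m$, independent of $k$, with $\E_\theta\Phi^m=O(e^{-bk})$.

\emph{Expansion by relations.} Take independent copies $z^1,\dots,z^m$ of $z$, and write $v^a=v(z^a)$. We call the $z^a$ rows, and the vectors $(z_i^1,\dots,z_i^m)\in\Z[W]^m$ columns. Their module of relations, and its annihilator, are
\begin{align*}
N&=\Big\{(x_a)\in\mathbb A^m:\ \sum_ax_av^a=0\Big\},\\
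N^\perp&=\Big\{(y_a)\in\Q[W]^m:\ \sum_ax_ay_a=0\text{ for all }(x_a)\in N\Big\}.
\end{align*}
By \eqref{eq:basis}, $N$ is the annihilator of the right submodule generated by the columns and by $(1-e_\cT)\Q[W]^m$. Annihilators of submodules are orthogonal complements for the nondegenerate form given by the coefficient of $1$ in $\sum x_ay_a$. So $N^\perp$ is that right submodule. It has codimension $\dim N$, it determines $N$, and it is spanned by integer vectors of length $O_{\eta,m}(s)$.

By Lemma~\ref{lem:law} and Maschke's theorem, $(\theta(v^a))_a$ is uniform on a coset of the subtorus of $T^m$ with Lie algebra $\Hom_W(\mathbb A^m/N,\ft)$. If $N$ projects to $0$ in some coordinate $a$, this subtorus contains the whole $a$th factor, and
\[
\E_\theta\prod_a\big(\varphi(\theta(v^a)-x)-1\big)=0 .
\]
In general this expectation is $O_m(r^{-q})$, where $q=\dim\Hom_W(N,L_\Q)$ is the codimension of the subtorus. Indeed, some $m\dim T-q$ of the circle coordinates of $T^m$ are jointly uniform on the coset, which gives this bound for any product of $m$ translates of $\varphi$. The constant $1$ is an average of such translates.

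By the definition of $s_\tau$,
\[
r^{-q}=\prod_{\tau\in\cT} s_\tau^{\,p_\tau\dim(e_\tau N)/\dim\tau}\le e^{(k-1)\omega(N)}s^{\dim N^W},
\]
where $N^W$ denotes the invariants. The column with $i=0$ lies in a given $N^\perp$ with probability at most $s^{-\dim N^W}$. Therefore $\E_\theta\Phi^m\le C_m\sum_N\Pi(N)$, where
\[
\Pi(N)=e^{(k-1)\omega(N)}\,\p\big[\text{all rows lie in $\cG$, and columns $1,\dots,k-1$ lie in $N^\perp$}\big].
\]
The sum is over those $N$ that occur with positive probability and project nontrivially in every coordinate. Put $d_0=b/\eta$. We use three bounds.

\emph{Few relations.} Suppose that $d=\dim N\le d_0$. Write the condition $y\in N^\perp$ as $\sum y_{a,w}c_{a,w}=0$, where the vectors $c_{a,w}\in\Z^d$ span $\Q^d$. At least $m$ of them are nonzero, since $N$ involves every coordinate. Choose a basis $c_1,\dots,c_d$ among them. Each other nonzero vector can replace some member of the basis. So, after renumbering, there are $m'\ge(m-d)/d$ further vectors $c_j'$, each of which can replace $c_1$. Condition on the parts $Z'$ of a column. Fourier inversion, H\"older's inequality and (b) bound the probability that the column lies in $N^\perp$ by
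\[
\int_{(\R/\Z)^d}\prod_{i=2}^d\phi(c_i\cdot t)\prod_{j=1}^{m'}\phi(c_j'\cdot t)\,dt\le\Big(\int\phi\Big)^{d-1}\int\phi^{m'}\le\frac{C_\eta^d}{s^d\sqrt{m'}} .
\]
Here we used that $t\mapsto(c_j'\cdot t,c_2\cdot t,\dots,c_d\cdot t)$ preserves Haar measure. The columns are independent and $e^{\omega(N)}\le s^d$. So we can fix an even $m=m(\eta,b)$ such that $\Pi(N)\le e^{-b(k-1)}$ for all these $N$.

\emph{Large height.} Let $\hgt N$ be the covolume of $N^\perp\cap\Z[W]^m$ in its span. This lattice has covering radius $O_{\eta,m}(s)$, so it has $O_{\eta,m}(s^{\dim N^\perp}/\hgt N)$ points in the support of a column. Each of them has probability $O_{\eta,m}(s^{-m|W|})$. Hence
\[
\Pi(N)\le(C_{\eta,m}/\hgt N)^{k-1}.
\]
The height is the norm of the primitive Pl\"ucker vector of $N^\perp$, so for $h\ge2$ at most $h^{C_m}$ modules have height at most $h$. Summing over dyadic ranges, we can fix $h_0=h_0(\eta,b)$ such that the $N$ with $\hgt N>h_0$ contribute at most $e^{-bk}$ in total, for large $k$.

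\emph{Many relations.} Finitely many $N$ remain, from a list independent of $k$. For each of them define the left ideals
\[
J_a=\{x_a:\ (x_1,\dots,x_a,0,\dots,0)\in N\}\qquad(1\le a\le m).
\]
These ideals form the list in the definition of $\cG$; the choices of $m$ and $h_0$ did not use $\cG$. We have $N\cong\bigoplus_aJ_a$. Given the rows before the $a$th, the condition on the columns determines $J_az_i^a$ for every $i$. By \eqref{eq:typ}, the $a$th row takes these values and lies in $\cG$ with probability at most $\exp(-(k-1)(\omega(J_a)+\eta\dim J_a))$. Hence $\Pi(N)\le e^{-(k-1)\eta\dim N}$, which is at most $e^{-b(k-1)}$ when $\dim N>d_0$.

So each $N$ of height at most $h_0$ satisfies $\Pi(N)\le e^{-b(k-1)}$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:upper}
For every fixed $\eta>0$, we have $\ell(r)\le(1+\eta)kK$ with probability tending to $1$.
\end{proposition}
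\begin{proof}
Let $\eta<1/2$, and apply Lemma~\ref{lem:holes} with $b=4|W|\log(1+2/\eta)$. By Markov's inequality, with probability tending to $1$ the complement of $\Sigma=\theta(M\cap\ell P)+rB$ has measure at most $e^{-bk/2}$. The rank of $M$ is at most $k|W|$. Taking a maximal $\eta\ell$-separated subset, we cover $M\cap\ell P$ by at most $(1+2/\eta)^{k|W|}=e^{bk/4}$ translates of $M\cap\eta\ell P$. So $\Sigma'=\theta(M\cap\eta\ell P)+rB$ has measure at least $\frac12e^{-bk/4}$. It follows that $x-\Sigma'$ meets $\Sigma$ for every $x\in T$, and $\bar\ell(2r)\le(1+\eta)\ell$.

Replacing $r$ by $r/3$ multiplies each $s_\tau$ by $1+O(1/k)$, and $K$ by $1+o(1)$. Lemmas~\ref{lem:red} and~\ref{lem:S} now give $\ell(r)\le(1+C\eta)kK$, and $\eta$ was arbitrary.
\end{proof}

\section{Lower bounds on the word length}

We first show that no generators can improve on Proposition~\ref{prop:upper}.

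\begin{theorem}\label{thm:main}
Let $\dim T\ge1$. Let $k\to\infty$ and $r\to0$ with $k/\log(1/r)\to\gamma<\infty$. If $\gamma=0$, assume that the ratios $s_\tau/s$ converge. Then, for any choice of generators $w_1,\dots,w_k$ of $W$, in probability,
\[
\frac{\ell(r)}{k\,r^{-1/\alpha}}\to\kappa_0\quad\text{if }\gamma=0,\qquad\qquad\frac{\ell(r)}k\to\kappa_\gamma\quad\text{if }\gamma>0 .
\]
For arbitrary deterministic $k$-tuples in $G$, the lower limit of the same ratio is at least $\kappa_\gamma$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper} and Lemma~\ref{lem:red}, it remains to show that $\ell:=\bar\ell(r)$ is at least $(1-o(1))kK$ for every tuple whose components generate $W$. We may assume that $\ell\le kK$. Let $x$ be uniform on $T$, and choose measurably $v=(f_1,\dots,f_k)\in M\cap\ell P$ with $\theta(v)$ within $r$ of $x$.

Let $I\subset\cT$, with $I\subset\cT_+$ if $\gamma=0$. The point $\theta(|W|e_Iv)$ is within $Cr$ of $|W|e_Ix$, which is uniform on a fixed torus of dimension $\dim e_I\ft$. So each value of $e_Iv$ has probability at most $Cr^{\dim e_I\ft}$, and
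\[
\Ent(e_Iv)\ge\dim(e_I\ft)\log(1/r)-C=\sum_{\tau\in I}\big((k-k_0)n_\tau+\operatorname{rank}e_\tau M_0\big)\log s_\tau-C .
\]
Given $e_If_i$ for all $i>k_0$, the vector $e_Iv$ lies in a translate of $e_IM_0\otimes\Q$, and has at most $(C\ell+C)^{\operatorname{rank}e_IM_0}$ possible values. Also $\ell=O(ks_\tau)$ for $\tau\in I$. Let $f=f_i$, with $i$ independent and uniform on $\{k_0+1,\dots,k\}$. Subadditivity and concavity of entropy give
\[
\Ent(e_If)\ge\sum_{\tau\in I}n_\tau\log s_\tau-O\Big(\frac{\log k}k\Big),\qquad\E\|f\|_1\le\frac{\ell}{k-k_0}.
\]

If $\gamma>0$, mix in a fixed law of large entropy with weight $o(1)$. The result satisfies \eqref{eq:disc}, so $\kappa_\gamma\le\ell/k+o(1)$.

If $\gamma=0$, let $U$ be independent and uniform on $[0,1)^W$. Since $e_IU$ is uniform modulo $e_I\Z[W]$, the lattice translates of its density sum to $1$. By Jensen's inequality, $\ent(e_I(f+U))\ge\Ent(e_If)$. So a suitable $Y=(1+o(1))(f+U)/s$ satisfies \eqref{eq:cont}, and $\kappa_0\le\ell/(ks)+o(1)$.
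\end{proof}

For connected $G$ there is a single constraint. Among laws with a given mean absolute value, the entropy is largest for the Laplace law on $\R$ and for the two-sided geometric law on $\Z$. Approximating these by truncation, we find
\[
\kappa_0=\frac1{2e},\qquad\quad\arsinh\kappa_\gamma+\kappa_\gamma\arsinh\frac1{\kappa_\gamma}=\frac{\dim T}{\gamma}\quad(\gamma>0).
\]
The second equation gives the sharp constant in the regime studied in \cite{Na}.

For $G=U_1\times O_2$, the trivial and sign representations of $W=\Z/2$ each occur once, with $s_+=r^{-1/k}$ and $s=s_-=r^{-1/(k-1)}$. Write $Y=(Y_1,Y_2)$. If $1\ll k\ll\sqrt{\log(1/r)}$, then $\sigma_+=0$. The only constraint is $\ent(Y_1-Y_2)\ge0$, and $\kappa_0=1/(2e)$. If $\sqrt{\log(1/r)}\ll k\ll\log(1/r)$, then $\sigma_+=1$. The constraint $\ent(Y_1,Y_2)\ge0$ now forces $\kappa_0\ge1/e$. Independent Laplace coordinates attain this value and also satisfy $\ent(Y_1\pm Y_2)\ge0$. So $\kappa_0=1/e$.

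We end by returning to fixed $k$ and showing that the exponent $\beta$ in \eqref{eq:uptail} is sharp.

\begin{theorem}\label{thm:test}
Under the assumptions of Theorem~\ref{thm:limit}, $\p[\zeta>\lambda]\asymp\lambda^{-\beta}$ as $\lambda\to\infty$. Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. The probability that
\[
\ell(r)>\psi(1/r)\,r^{-1/\alpha}\quad\text{for arbitrarily small }r
\]
is $0$ if $\int_1^\infty\psi(x)^{-\beta}\,dx/x$ converges, and $1$ if it diverges.
\end{theorem}
\begin{proof}
The upper bound on the tail follows from \eqref{eq:uptail}. If the integral converges, then \eqref{eq:uptail} and the Borel--Cantelli lemma show that almost surely $\bar\ell(2^{-j-2})\le\frac12\psi(2^j)2^{j/\alpha}$ for all large $j$. Lemmas~\ref{lem:red} and~\ref{lem:S}, applied for $2^{-j-1}\le r\le2^{-j}$, then give probability $0$.

For the lower bounds we produce short dual vectors. If $(y,\xi)\in\Lambda^*$ and $\xi\ne0$, then $\xi(\theta(v))\equiv-y(v)$ modulo $1$. Considering a point $x\in T$ with $\xi(x)=1/2$, we see that
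\begin{equation}\label{eq:dual}
\ell|y|+r|\xi|<1/2\ \Longrightarrow\ \bar\ell(r)>\ell .
\end{equation}

Identify $\cU$ with $\R^N$ so that $\Hom_W(M,L)$ becomes $\Z^N$. Choose a critical $\tau$ with $p_\tau=\beta$, an idempotent $\varepsilon$ as in Lemma~\ref{lem:type}, and a nonzero vector $(0,\xi_0)\in\Delta_0^*$ with $\xi_0\in\varepsilon\ft^*$. The surjectivity in \eqref{eq:onto} persists for $\xi\in\varepsilon\ft^*$ near $\xi_0$, and $\cH$ commutes with $\varepsilon$. So $\Delta_0$ has an open neighbourhood $\mathcal O$ in $\cH\Delta_0$ with the following property. Each lattice in $\mathcal O$ has a dual vector $(y,\xi)$ with $0<|\xi|\le C$ for which
\[
\mathcal Z=\{A'\in\cU:\ A'^*\xi=y\}
\]
is an affine subspace of codimension $\beta$ that meets $[-\frac12,\frac12]^N$.

Let $\rho_j^{1+\alpha}=2^j$. Call a dyadic cube of side $2^{-j}$ \emph{good} if it contains a point $A_0$ with $a_{\rho_j}h_{A_0}\Delta_0\in\mathcal O$. For each good cube fix such an $A_0$, together with its $(y,\xi)$ and $\mathcal Z$. For $0<\delta\le1/2$, let $E_j(\delta)$ be the union over the good cubes of the sets
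\[
\{A_0+2^{-j}A':\ A'\in[-1,1]^N,\ \dist(A',\mathcal Z)\le\delta\}.
\]
For $A=A_0+2^{-j}A'$ we have $a_{\rho_j}h_A=h_{A'}a_{\rho_j}h_{A_0}$, so $\Lambda^*$ contains the vector $((y-A'^*\xi)/\rho_j,\ \rho_j^\alpha\xi)$. By \eqref{eq:dual}, with $r_j=c\rho_j^{-\alpha}$ and a constant $0<c_1\le1/2$,
\begin{equation}\label{eq:bad}
A\in E_j(\delta)\ \Longrightarrow\ \ell(r_j)\ge\bar\ell(r_j)>c_1\delta^{-1}r_j^{-1/\alpha}.
\end{equation}

Fix a dyadic cube $R\subset[0,1)^N$, and write $\p_R$ for normalized Lebesgue measure on it. The constants below do not depend on $R$, once the indices are large in terms of $R$. By \eqref{eq:equi}, a proportion at least $c$ of the subcubes of $R$ of side $2^{-j}$ are good. The pieces of $E_j(\delta)$ have bounded overlap, and each has volume $\asymp\delta^\beta2^{-jN}$. So $\p_R[E_j(\delta)]\asymp\delta^\beta$. Together with \eqref{eq:bad} and Theorem~\ref{thm:limit}, this gives the lower bound on the tail of $\zeta$.

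Suppose that the integral diverges. Put $\delta_j=c_1/\psi(1/r_j)$ and $E_j=E_j(\delta_j)$, so that $\sum\delta_j^\beta=\infty$. For $i<j$, the cubes of side $2^{-j}$ that meet $E_i$ have total $\p_R$-measure at most $C(\delta_i+2^{i-j})^\beta$. The set $E_j$ occupies a proportion at most $C\delta_j^\beta$ of each. Hence
\[
\p_R[E_i\cap E_j]\le C\delta_j^\beta\big(\delta_i^\beta+2^{(i-j)\beta}\big).
\]
The Kochen--Stone lemma \cite{KS} states that, when $\sum\p_R[E_j]$ diverges,
\[
\p_R[\limsup E_j]\ge\limsup_{m\to\infty}\Big(\sum_{j\le m}\p_R[E_j]\Big)^2\Big/\sum_{i,j\le m}\p_R[E_i\cap E_j].
\]
The right side is at least a positive constant independent of $R$. By the Lebesgue density theorem, $\limsup E_j$ has full measure, and \eqref{eq:bad} completes the proof.
\end{proof}

\end{document}
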